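\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\one}{\mathbf{1}}

\title{Addressing Tacit Collusion in Data Markets\\ Using Sealed Audits and Deferred Settlement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A data market buys model updates from the same providers many times. The providers can therefore stop competing and enforce this by threats, with no contract among them. The defenses we know of need stationary qualities, a known prior, or providers that do not react to one another.

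We give a market that needs none of these. It assumes instead that each provider knows the expected net gain of its own update, that the arbiter can run audits which rivals can neither observe nor verify, and that accounts, which may be negative, are settled only after training. Consider $n$ providers, $T$ rounds and a tolerance $0<\varepsilon\le T/n$. In \emph{every} $\varepsilon$-Nash equilibrium, the providers together earn at most their marginal contributions plus $3(n\varepsilon)^{1/3}T^{2/3}$. Up to the same total error, the consumer obtains the value of the second-best provider in each round in which trade takes place. Qualities and costs may change arbitrarily and may react to training, and providers may communicate and pay one another while training runs. If qualities and costs do not react to the play, then truthful play is an exact equilibrium that trades in every round, and a small dividend makes any equilibrium with a substantial boycott worse for every provider. The error is optimal up to a constant factor among markets that have a prior-free competitive equilibrium.
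\end{abstract}

\section{Introduction}

A data market has to spend a consumer's money on useful data (\emph{budget allocation}) and to pay providers in line with what they contribute (\emph{revenue allocation}). \citet{zhao2023} approach both tasks with one adaptive sampler: providers whose updates help are accessed more often, and each access earns a fixed fee. Their regret bound compares the sampler with the updates that providers \emph{choose} to supply. If all providers hold back, the regret is zero and the consumer gets nothing. They leave open how an access should be priced and what happens when providers collude. We study these two questions together.

Suppose ten clinics sell updates for a diagnostic model, and at each training step a random pair of them holds the records that the model currently needs. If the two compete, the consumer pays little more than the cost of the update. But the clinics meet thousands of times. They can take turns charging the full value, and punish any clinic that undercuts. Running a truthful auction at each step does not prevent this. Auctioning the whole training run to one clinic does prevent it, but any one clinic is useful in only a fifth of the steps. The change in quality that motivates adaptive sampling is thus also what exposes the market to collusion.

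In this paper, we show that a market can keep choosing the best provider while making such arrangements unprofitable. In each round a provider submits two numbers. Its open \emph{bid} determines whose update is used. Its sealed \emph{quote} determines whether it is occasionally audited at a random price, and it enters the price that a winning \emph{rival} is charged after training has ended. Audited updates are evaluated and then discarded, so the model that is broadcast carries no trace of the quotes.

The reason this works is that a threat can only enforce behavior that someone can see. A provider can follow every visible term of a collusive arrangement and still quote truthfully, which raises its audit income. So in every equilibrium the quotes that matter are nearly truthful, and the winner is charged nearly the competitive price however the bids were rigged. A second idea gives the optimal dependence on the number of providers. We audit a provider only at prices above the second-highest rival bid, and we bill the winner for the audits of all but the top two bidders. Under competition only two providers are ever audited, yet every provider that hides a competitive offer faces the full incentive to reveal it.

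\textbf{Contributions:} Under the secrecy and settlement assumptions of Section~\ref{sec:prelim}, we prove the following, with $\Lambda=(n\varepsilon)^{1/3}T^{2/3}\le T$.
\begin{itemize}
\item In every $\varepsilon$-equilibrium, the consumer's surplus is at least the sum of the second-highest values over the rounds with trade, minus $3\Lambda$ (Theorem~\ref{thm:budget}). The providers earn at most their marginal contributions plus $3\Lambda$ (Theorem~\ref{thm:revenue}). The arbiter needs no prior, and the values may react to training. Unknown binding cartels are allowed, each counting as one competitor.
\item When values do not react to the play and there are no binding cartels, truthful play is an exact equilibrium. It uses the best provider in every round and pays each provider at least its marginal contribution (Theorem~\ref{thm:truthful}).
\item Every market with a prior-free competitive equilibrium loses $\Omega(\Lambda)$, either in that equilibrium or in some $\varepsilon$-equilibrium (Theorem~\ref{thm:lower}). If providers can observe each other's dealings with the arbiter, then under regularity conditions the loss is $\Omega(T)$ for constant $\varepsilon$ (Proposition~\ref{prop:open}).
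\end{itemize}

One limitation should be clear from the start. If providers may refuse to trade, we do not rule out equilibria in which they do so. In the setting of Theorem~\ref{thm:truthful}, we show that a small dividend makes any substantial boycott worse for every provider than truthful play (Corollary~\ref{cor:boycott}). If providers enroll for the whole run, the consumer's guarantee covers all rounds in all equilibria.

\textbf{Notation:} We write $[n]=\{1,\dots,n\}$, $x_+=\max\{x,0\}$ and $x\vee y=\max\{x,y\}$. A maximum over an empty set is $0$. All strategies are measurable.

\textbf{Organization:} Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:prelim} sets up the model. Section~\ref{sec:market} presents the market, its guarantees and three extensions. Section~\ref{sec:lower} gives the lower bounds, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendices.

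\section{Related Work}
\label{sec:related}

Much work on data markets concerns valuation and pricing \citep{agarwal2019,ghorbani2019}. Recent papers study procurement auctions for data of unknown quality \citep{ananthakrishnan2026,hu2026}. We take from \citet{zhao2023} the sequential purchase of updates, the arbiter that evaluates them, and the absence of assumptions on how quality evolves. We replace their fixed fee by a price.

The closest learning problem is the bandit problem with strategic arms of \citet{braverman2019}. They show that low-regret adversarial bandit algorithms admit $o(T)$-equilibria in which the principal receives $o(T)$. They also give a mechanism that collects the second-largest mean when reward distributions are stationary. Related models appear in \citet{esmaeili2023} and \citet{benyahmed2025}. Our benchmark equals the second-largest mean in the stationary case, and in the example of random pairs it is $n/2$ times the total value of any single provider. We use deferred payments, which the principal of \citet{braverman2019} does not have, so there is no conflict with their negative result. \citet{collina2024} allow arbitrary states of nature but analyze non-responsive equilibria, which exclude threats. Monotone bandit rules \citep{babaioff2015,monotone2026} make a one-time bid truthful and do not address repeated-game collusion.

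In economics, the folk theorem \citep{fudenberg1986} and its approximate finite-horizon form \citep{radner1980} explain why repetition supports collusion. \citet{skrzypacz2004} show that collusion survives in repeated auctions even if only the winners' identities are disclosed. The collusion-proof mechanisms of \citet{che2006} and \citet{csoka2024} use a known distribution of types. \citet{chassang2022} approximate the efficient dynamic allocation without a prior. Their objective is efficiency, while ours includes the buyer's share.

Our ingredients have clear precedents. Prices are those of the Vickrey--Clarke--Groves (VCG) mechanism \citep{vickrey1961,clarke1971,groves1973}, and the audit is the random-price procedure of \citet{becker1964}. That secret deals undermine cartels goes back to \citet{stigler1964}. \citet{abreu1992} and \citet{nissim2012} use rare events to make truthful reporting strictly preferable. \citet{pai2016} obtain an anti-folk theorem for large games in which one player's deviation is hard to detect. \citet{mezzetti2004} uses separate reports for the allocation and the payments, in order to handle interdependent values. To our knowledge, the prior-free guarantee over all approximate equilibria, the targeted audit, and the matching lower bound are new.

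\section{Preliminaries and Market Model}
\label{sec:prelim}

Training runs for $\tau$ rounds. The horizon may be fixed or random, and we assume $\E\tau\le T$ under every play. Until Section~\ref{sec:extensions}, at most one update is applied per round.

\textbf{Data Consumer} has a utility function over models, measured in money. The \emph{gain} of an update is the increase in utility that it would produce at the current model. Harmful updates are thrown away, and we scale gains to lie in $[0,1]$. The consumer's \emph{surplus} $S$ is the expected total gain of the applied updates minus all payments. We use $S$ to measure how well the budget is spent, and impose no hard cap on spending.

\textbf{Data Providers} are indexed by $i\in[n]$, with $n\ge2$. At the start of round $t$, provider $i$ learns a finite \emph{menu} of actions, that is, ways to compute an update. Action $a$ has a cost $c_i^t(a)\in[0,1]$. Its gain has mean $\mu_i^t(a)$, conditionally on everything that has happened so far. Every menu contains a null action with zero cost and zero gain. The provider knows its costs and means, and hence its \emph{value}
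\[
v_i^t=\max_a\{\mu_i^t(a)-c_i^t(a)\}\in[0,1].
\]
We call a maximizer a \emph{best action}. The \emph{environment} generates the menus and $\tau$, and it may react to the bids and the applied updates. It is \emph{exogenous} if all menus and $\tau$ are drawn before play begins, from an arbitrary joint distribution.

Providers are partitioned into \emph{firms}, and the arbiter does not know the partition. A firm is a binding cartel: its members share information and profit and act as one player. We call the providers \emph{independent} if every firm has one member. Different firms may collude tacitly. They may receive signals about each other's menus, talk, use a mediator, and transfer money at any time until training ends. Transfers are assumed integrable.

The \emph{profit} $P_C$ of firm $C$ is its expected payment from the market minus its expected costs. A strategy profile is an \emph{$\varepsilon$-equilibrium} if no firm can raise its profit plus its expected net transfers by more than $\varepsilon$ by changing its strategy. Here $\varepsilon$ refers to the whole run, and threats need not be credible.

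\textbf{Market Arbiter} commits to a protocol. It sees the gain of every update it accesses, but it never sees menus or costs. It keeps accounts for the providers and settles them after all play and all transfers have ended. A provider with a negative balance pays it. Some of the arbiter's dealings with a provider are \emph{sealed}.

\begin{assumption}
\label{ass:sealed}
Before settlement, a provider's sealed events are observed only by the arbiter and, to the extent that the protocol specifies, by the provider's own firm. They affect nothing except account balances, other than through what that firm chooses to do. Balances are not disclosed before settlement.
\end{assumption}

A firm may say anything it likes about its sealed events, but it cannot prove what it says. Assumption~\ref{ass:sealed} is in force throughout Section~\ref{sec:market}.

Finally, we define the benchmarks. Let $v_C^t=\max_{i\in C}v_i^t$, and let $v_{(1)}^t\ge v_{(2)}^t$ be the two largest of these numbers over firms, with $v_{(2)}^t=0$ if there is only one firm. The \emph{competitive surplus} and the \emph{marginal contribution} of $C$ are
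\[
V=\E\sum_{t\le\tau}v_{(2)}^t,\qquad
M_C=\E\sum_{t\le\tau}\Big(v_C^t-\max_{j\notin C}v_j^t\Big)_+ .
\]
They divide the largest available welfare, since $V+\sum_CM_C=\E\sum_t v_{(1)}^t$. Like the regret of \citet{zhao2023}, they are evaluated along the actual training path. Unlike that regret, they refer to what providers \emph{could} deliver. In an exogenous environment they do not depend on the play.

\section{The Sealed-Audit Market}
\label{sec:market}

Algorithm~\ref{alg:market} describes the market. A bid states how much of the gain a provider is willing to leave to the consumer. The winner is credited with the gain that it delivers and is charged a price.

\begin{algorithm}[t]
\caption{Sealed-Audit Market}
\label{alg:market}
\begin{algorithmic}[1]
\STATE {\bfseries Input:} audit rate $\delta\in(0,1]$ and dividend $\beta\ge0$.
\FOR{$t=1,\dots,\tau$}
\STATE Broadcast the model. Each provider bids $b_i^t\in[0,1]$ or abstains. Publish the bids. If all providers abstain, skip the rest of the round.
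\STATE Rank the providers by bid, breaking ties by index. Abstainers come last and count as bidding $0$. Let $I_t$ be first and $J_t$ second. Let $\ell_i^t$ be the second-largest bid among the providers other than $i$, or $0$ if $n=2$.
\STATE \emph{Sealed:} each provider sends a quote $r_i^t\in[0,1]$.
\STATE \emph{Sealed:} select each provider independently with probability $\delta$. For each selected $i$, draw an independent uniform $\theta_i^t\in[0,1]$ and tell it to $i$. If $\ell_i^t<\theta_i^t\le r_i^t$, access $i$ and credit its audit account with the gain minus $\theta_i^t$. Discard this update and do not disclose its gain.
\STATE Access $I_t$ and apply its update. Credit its main account with the gain minus the undisclosed price
\[
p_t=q_t+\delta\sum_{j\notin\{I_t,J_t\}}(r_j^t-\ell_j^t)_+,
\qquad\text{where}\quad q_t=b_{J_t}^t\vee\max_{j\ne I_t}r_j^t .
\]
\STATE Credit every provider with $\beta$.
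\ENDFOR
\STATE Settle all accounts.
\end{algorithmic}
\end{algorithm}

Let $\cT$ be the random set of rounds in which somebody bids. We also consider the \emph{enrolled} version of the market, in which abstention is not allowed and $\cT$ contains every round.

Three details of the protocol matter. A provider's quote never enters its own price. A selected provider is told $\theta_i^t$ whatever it quoted, so it can always give its partners a consistent false account of its audits. Finally, quotes are sent after the winner is known, so every losing firm knows that its quotes can only raise a rival's price.

The analysis rests on one lemma. For $t\in\cT$, let $C_t$ be the winner's firm, and define the \emph{price shortfall}
\[
s_t=\Big(\max_{j\notin C_t}v_j^t-q_t\Big)_+ .
\]

\begin{lemma}
\label{lem:shortfall}
In every $\varepsilon$-equilibrium of Algorithm~\ref{alg:market},
\[
\E\sum_{t\in\cT}s_t\le D(\varepsilon):=\sqrt{2n\varepsilon T/\delta}.
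\]
\end{lemma}

For a target tolerance $0<\varepsilon\le T/n$, we will use the tuning
\begin{equation}
\label{eq:tuning}
\Lambda=(n\varepsilon)^{1/3}T^{2/3},\qquad \delta=\frac{\Lambda}{2T},\qquad\text{which gives}\quad D(\varepsilon)=2\Lambda .
\end{equation}

\subsection{Analysis of Budget Allocation}

\begin{theorem}
\label{thm:budget}
For every environment and every partition into firms, every $\varepsilon$-equilibrium of Algorithm~\ref{alg:market} satisfies
\[
S\ge\E\sum_{t\in\cT}v_{(2)}^t-(2\delta+n\beta)T-D(\varepsilon).
\]
With $\beta=0$ and the tuning \eqref{eq:tuning}, the error is $3\Lambda$. In the enrolled version this gives $S\ge V-3\Lambda$.
\end{theorem}

The benchmark may switch providers in every round, and the bound has no term for the number of switches. The arbiter also need not know $\varepsilon$. For fixed $n$ and $\delta$, and $\beta=0$, the error is $2\delta T+o(T)$ in all $o(T)$-equilibria at once.

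\subsection{Analysis of Revenue Allocation}

The first result caps what collusion can earn.

\begin{theorem}
\label{thm:revenue}
For every environment and every partition into firms, every $\varepsilon$-equilibrium of Algorithm~\ref{alg:market} satisfies
\[
\sum_CP_C\le\sum_CM_C+(2\delta+n\beta)T+D(\varepsilon).
\]
Moreover, each firm satisfies $P_C\le M_C+|C|(\delta/2+\beta)\,\E|\cT|+D(\varepsilon)$.
\end{theorem}

A market that underpays everybody would also satisfy this cap. The next result shows that honest providers nearly attain it. In \emph{truthful play}, each provider bids and quotes its value, takes a best action whenever it is accessed, and makes no transfers.

\begin{theorem}
\label{thm:truthful}
Suppose the environment is exogenous and the providers are independent. Then truthful play is an exact equilibrium of Algorithm~\ref{alg:market}. In it, a provider of highest value supplies the update in every round, the expected number of audit accesses is at most $2\delta T$, and every access has nonnegative conditional expected profit. Moreover,
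\[
P_i\ge M_i+\beta\,\E\tau\quad\text{for all } i,\qquad S\ge V-(2\delta+n\beta)T .
\]
\end{theorem}

Up to the error terms, truthful play therefore gives every provider at once the largest profit that it can have in any equilibrium. With a positive dividend, the providers can hurt the consumer substantially only by hurting each of themselves.

\begin{corollary}
\label{cor:boycott}
In the setting of Theorem~\ref{thm:truthful}, allow abstention, use \eqref{eq:tuning}, and set $\beta=\frac32\sqrt{\Lambda/(nT)}$. In every $\varepsilon$-equilibrium, either
\[
S\ge V-3\Lambda-3\sqrt{n\Lambda T},
\]
or every provider's profit is strictly smaller than under truthful play.
\end{corollary}

For fixed $n$ and $\varepsilon=o(T)$, this error is $o(T)$. In the second case the providers' total profit falls, so no transfers can compensate all of them.

\subsection{Extensions}
\label{sec:extensions}

We now relax three features of the model, one at a time. Throughout this subsection the providers are independent and $\beta=0$.

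\textbf{Unknown gains.} In the market of \citet{zhao2023}, providers do not see the utility function. Suppose that $\tau=T$, that the environment is exogenous, and that each provider has a fixed set of at most $A$ actions. A provider knows its current costs but not its mean gains. Its vector of mean gains changes at most $m-1$ times, where $1\le m\le T$ is known. At the start of any round, the arbiter lets a provider run unpaid sealed \emph{trials}. In a trial, the provider takes an action at its own cost and is told the gain.

\begin{proposition}
\label{prop:learn}
In this setting let $\Gamma=4Am^{1/4}T^{3/4}$. The general bounds of Theorems~\ref{thm:budget} and~\ref{thm:revenue} hold with $D(\varepsilon+3\Gamma)$ in place of $D(\varepsilon)$, where values are defined by the true means. There is also a $5\Gamma$-equilibrium that trades in every round and has $S\ge V-2\delta T-n\Gamma$ and $P_i\ge M_i-(n+4)\Gamma$ for all $i$.
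\end{proposition}

\textbf{Batches.} Suppose the arbiter accesses a set $Q_t$ from a public family $\mathcal F$ of sets of size at most $K$, with $\emptyset\in\mathcal F$. Gains add, as in the cumulative marginal utility of \citet{zhao2023}. For $x\in[0,1]^n$, let
\[
x(Q)=\sum_{i\in Q}x_i,\qquad W(x)=\max_{Q\in\mathcal F}x(Q),\qquad W_{-i}(x)=\max_{Q\in\mathcal F,\ i\notin Q}x(Q).
\]
We modify the enrolled market as follows. It chooses $Q_t$ to maximize $b^t(Q)$ and sets all $\ell_i^t=0$. It credits the main account of each provider $i$ with its gain, if it is in $Q_t$, plus $r^t(Q_t\setminus\{i\})-W_{-i}(r^t)$. The benchmarks are now $M_i=\E\sum_t[W(v^t)-W_{-i}(v^t)]$ and $V=\E\sum_tW(v^t)-\sum_iM_i$.

\begin{proposition}
\label{prop:batch}
In this market, truthful play is an exact equilibrium in every exogenous environment, and it gives $P_i\ge M_i$. In every environment, every $\varepsilon$-equilibrium satisfies $S\ge V-n\delta T-2nKD(\varepsilon)$ and
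\[
P_i\le M_i-\E\sum_t\big[W(v^t)-v^t(Q_t)\big]+\delta T/2+2KD(\varepsilon)\quad\text{for all } i.
\]
\end{proposition}

\textbf{Nonnegative payments.} Suppose providers cannot be charged. We then run Algorithm~\ref{alg:market} and forgive negative balances, separately in the main account and in the audit account.

\begin{proposition}
\label{prop:floor}
In this market, truthful play is a $\sqrt T$-equilibrium in every exogenous environment, and it gives $P_i\ge M_i$ and $S\ge V-2\delta T-n\sqrt T$. In every environment, every $\varepsilon$-equilibrium satisfies
\[
P_i\le M_i+\delta T/2+\sqrt T+D(\varepsilon+\sqrt T)\quad\text{for all } i.
\]
\end{proposition}

We do not claim Theorem~\ref{thm:budget} in this last case, because a provider can now win rounds and deliver nothing without losing money.

\section{Lower Bounds}
\label{sec:lower}

We now compare Algorithm~\ref{alg:market} with arbitrary markets, taking $\tau=T$ and independent providers. A \emph{market} is any protocol in which the arbiter exchanges open or sealed messages, accesses providers, and makes payments of either sign at any time. In each round it applies at most one of that round's updates. A provider's costs are seen only by that provider.

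A \emph{table} $z\in[0,1]^{n\times T}$ is the following deterministic environment. In round $t$, provider $i$ has the null action and one other action, \emph{work}, with gain $1$ and cost $1-z_i^t$. Its value is thus $z_i^t$.

\begin{definition}
\label{def:competitive}
A market is \emph{$R$-competitive} if it comes with recommended strategies, each using only the provider's own menus so far and its own observations of the market, such that on every table:
\begin{enumerate}
\item the recommended profile is an exact equilibrium;
\item under it, $S\ge V-R$, and $\sum_{i\in G}P_i\ge\sum_{i\in G}M_i-R$ for every $G\subseteq[n]$.
\end{enumerate}
\end{definition}

This is what we mean by a prior-free competitive equilibrium. The repeated second-price auction is $0$-competitive. By Theorem~\ref{thm:truthful}, Algorithm~\ref{alg:market} with $\beta=0$ is $2\delta T$-competitive.

\begin{theorem}
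\label{thm:lower}
Let $2\le n\le T$ and $R,\varepsilon>0$. Every $R$-competitive market has an exogenous environment and an $\varepsilon$-equilibrium in which both $V-S$ and $\sum_i(P_i-M_i)$ are at least
\[
Z=\frac T{16}\min\left\{\frac18,\sqrt{\frac{(n-1)\varepsilon}{32R}}\right\}-R .
\]
Moreover, $\max\{R,Z\}\ge\min\big\{T/256,\ ((n-1)\varepsilon)^{1/3}T^{2/3}/32\big\}$.
\end{theorem}

With $\beta=0$ and the tuning \eqref{eq:tuning}, Algorithm~\ref{alg:market} is $\Lambda$-competitive and allows an excess profit of at most $3\Lambda$. Its error is therefore optimal up to an absolute constant, jointly in $n\le T$, $\varepsilon$ and $T$.

The last result explains why some secrecy is needed. It is a folk-theorem argument, adapted to arbitrary markets.

\begin{proposition}
\label{prop:open}
Consider an $R$-competitive market for two providers that has deterministic recommended strategies and accesses each provider at most twice per round. Suppose that under recommended play on every table, each provider's realized profit is at most $HT$ in absolute value, and is within $T/8$ of its marginal contribution with probability at least $1-1/T$. Suppose also that, by the end of each round, provider~1 sees everything that provider~2 did or observed in the market. Then some table has a $(4H+1)$-equilibrium with $V=\lfloor T/4\rfloor$ and $S\le R$.
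\end{proposition}

\section{Conclusion}
\label{sec:conclusion}

We have shown that, with sealed audits and deferred settlement, a data market can follow the best provider from round to round while tacit collusion earns almost nothing. The market needs no model of how qualities and costs evolve. Among markets with a prior-free competitive equilibrium, the cost of withstanding $\varepsilon$-equilibria is $\Theta((n\varepsilon)^{1/3}T^{2/3})$ whenever $n\le T$ and $n\varepsilon\le T$.

Several questions remain. We do not know whether a prior-free market with free abstention can secure the full competitive surplus in all approximate equilibria, including those that hurt every provider. Outside truthful play our winner can be charged more than its bid, and it would be useful to remove this exposure. If the same providers meet again after settlement, their final balances leak information about the quotes, and our analysis does not cover that case. Finally, when values react to training, our bounds hold along the realized path, but we neither construct an equilibrium nor compare with other training paths.

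\begin{thebibliography}{99}

\bibitem[Abreu and Matsushima(1992)]{abreu1992}
D.~Abreu and H.~Matsushima. Virtual implementation in iteratively undominated strategies: Complete information. \emph{Econometrica}, 1992.

\bibitem[Agarwal et~al.(2019)]{agarwal2019}
A.~Agarwal, M.~Dahleh, and T.~Sarkar. A marketplace for data: An algorithmic solution. In \emph{EC}, 2019.

\bibitem[Ananthakrishnan et~al.(2026)]{ananthakrishnan2026}
N.~Ananthakrishnan, A.~Fallah, and M.~I. Jordan. Signaling in data markets via free samples. arXiv:2602.16919, 2026.

\bibitem[arXiv:2612.32604(2026)]{monotone2026}
Optimal ex-post monotone allocation in adversarial multi-armed bandits. arXiv:2612.32604, 2026.

\bibitem[Babaioff et~al.(2015)]{babaioff2015}
M.~Babaioff, R.~Kleinberg, and A.~Slivkins. Truthful mechanisms with implicit payment computation. \emph{Journal of the ACM}, 2015.

\bibitem[Becker et~al.(1964)]{becker1964}
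G.~M. Becker, M.~H. DeGroot, and J.~Marschak. Measuring utility by a single-response sequential method. \emph{Behavioral Science}, 1964.

\bibitem[Ben~Yahmed et~al.(2025)]{benyahmed2025}
A.~Ben~Yahmed, C.~Calauz\`enes, and V.~Perchet. Strategic multi-armed bandit problems under debt-free reporting. arXiv:2501.16018, 2025.

\bibitem[Braverman et~al.(2019)]{braverman2019}
M.~Braverman, J.~Mao, J.~Schneider, and S.~M. Weinberg. Multi-armed bandit problems with strategic arms. In \emph{COLT}, 2019.

\bibitem[Chassang and Kapon(2022)]{chassang2022}
S.~Chassang and S.~Kapon. Prior-free dynamic allocation under limited liability. \emph{Theoretical Economics}, 2022.

\bibitem[Che and Kim(2006)]{che2006}
Y.-K. Che and J.~Kim. Robustly collusion-proof implementation. \emph{Econometrica}, 2006.

\bibitem[Clarke(1971)]{clarke1971}
E.~H. Clarke. Multipart pricing of public goods. \emph{Public Choice}, 1971.

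\bibitem[Collina et~al.(2024)]{collina2024}
N.~Collina, V.~Gupta, and A.~Roth. Repeated contracting with multiple non-myopic agents: Policy regret and limited liability. arXiv:2402.17108, 2024.

\bibitem[Cs\'oka et~al.(2024)]{csoka2024}
E.~Cs\'oka, H.~Liu, A.~Rodivilov, and A.~Teytelboym. A collusion-proof efficient dynamic mechanism. Working paper, 2024.

\bibitem[Esmaeili et~al.(2023)]{esmaeili2023}
S.~A. Esmaeili, S.~Shin, and A.~Slivkins. Robust and performance incentivizing algorithms for multi-armed bandits with strategic agents. arXiv:2312.07929, 2023.

\bibitem[Fudenberg and Maskin(1986)]{fudenberg1986}
D.~Fudenberg and E.~Maskin. The folk theorem in repeated games with discounting or with incomplete information. \emph{Econometrica}, 1986.

\bibitem[Ghorbani and Zou(2019)]{ghorbani2019}
A.~Ghorbani and J.~Zou. Data Shapley: Equitable valuation of data for machine learning. In \emph{ICML}, 2019.

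\bibitem[Groves(1973)]{groves1973}
T.~Groves. Incentives in teams. \emph{Econometrica}, 1973.

\bibitem[Hu et~al.(2026)]{hu2026}
Y.~Hu, M.~J. Wainwright, and S.~Bates. Buying data of unknown quality: Statistical information procurement auctions. arXiv:2604.08821, 2026.

\bibitem[Mezzetti(2004)]{mezzetti2004}
C.~Mezzetti. Mechanism design with interdependent valuations: Efficiency. \emph{Econometrica}, 2004.

\bibitem[Nissim et~al.(2012)]{nissim2012}
K.~Nissim, R.~Smorodinsky, and M.~Tennenholtz. Approximately optimal mechanism design via differential privacy. In \emph{ITCS}, 2012.

\bibitem[Pai et~al.(2016)]{pai2016}
M.~M. Pai, A.~Roth, and J.~Ullman. An antifolk theorem for large repeated games. \emph{ACM Transactions on Economics and Computation}, 2016.

\bibitem[Radner(1980)]{radner1980}
R.~Radner. Collusive behavior in noncooperative epsilon-equilibria of oligopolies with long but finite lives. \emph{Journal of Economic Theory}, 1980.

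\bibitem[Skrzypacz and Hopenhayn(2004)]{skrzypacz2004}
A.~Skrzypacz and H.~Hopenhayn. Tacit collusion in repeated auctions. \emph{Journal of Economic Theory}, 2004.

\bibitem[Stigler(1964)]{stigler1964}
G.~J. Stigler. A theory of oligopoly. \emph{Journal of Political Economy}, 1964.

\bibitem[Vickrey(1961)]{vickrey1961}
W.~Vickrey. Counterspeculation, auctions, and competitive sealed tenders. \emph{Journal of Finance}, 1961.

\bibitem[Zhao et~al.(2023)]{zhao2023}
B.~Zhao, B.~Lyu, R.~Castro Fernandez, and M.~Kolar. Addressing budget allocation and revenue allocation in data market environments using an adaptive sampling algorithm. In \emph{ICML}, 2023. arXiv:2306.02543.

\end{thebibliography}

\newpage
\appendix

\section{Technical proofs}

Credits and costs from accesses are bounded in each round, and $\E\tau\le T$. We may therefore take conditional expectations term by term in sums over rounds. A provider's \emph{audit profit} is its audit balance minus the costs of its audit actions, and its \emph{main profit} is defined in the same way. Lemmas~\ref{lem:audit} and~\ref{lem:invisible} are proved in Appendix~\ref{sec:lemmas}.

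\subsection{Proof of Lemma~\ref{lem:shortfall}}

Fix a firm $C$ and consider the following deviation. In every round $t\in\cT$ with $I_t\notin C$, each member quotes its value and takes a best action if it is audited. In all other respects, the firm simulates its original strategy as in Lemma~\ref{lem:invisible}. This is feasible because the bids are published before the quotes are sent.

By Lemma~\ref{lem:invisible}, the deviation changes no menu, bid, applied update or transfer, and no quote of another firm. In the rounds that $C$ wins, its own quotes are also unchanged, and so are its prices. Thus only its audit profit changes. By Lemma~\ref{lem:audit} and the equilibrium condition,
\begin{equation}
\label{eq:firm}
\frac\delta2\,\E\sum_{t\in\cT:\ I_t\notin C}\ \sum_{j\in C}\big(v_j^t-(r_j^t\vee\ell_j^t)\big)_+^2\le\varepsilon ,
\end{equation}
where all quantities refer to the original play.

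Each $\ell_j^t$ is the second-largest element of a subset of the bids, or zero, so $\ell_j^t\le b_{J_t}^t$. Hence $r_j^t\vee\ell_j^t\le q_t$ for every $j\ne I_t$, and
\[
s_t^2\le\sum_{j\notin C_t}\big(v_j^t-(r_j^t\vee\ell_j^t)\big)_+^2 .
\]
Summing \eqref{eq:firm} over the at most $n$ firms gives $\E\sum_{t\in\cT}s_t^2\le2n\varepsilon/\delta$. Since $\E|\cT|\le T$, the Cauchy--Schwarz inequality completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:budget}}

Fix $t\in\cT$ and condition on everything up to the quotes. The consumer receives the winner's gain and pays that gain minus $p_t$, which leaves $p_t$. It pays $n\beta$ in dividends. Provider $j$ is audited with probability $\delta(r_j^t-\ell_j^t)_+$, and an audit costs the consumer at most $1$.

The second term of $p_t$ covers this bound on the audit expense for every $j\notin\{I_t,J_t\}$. The two remaining providers cost at most $2\delta$. So under \emph{any} play,
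\begin{equation}
\label{eq:surplus}
S\ge\E\sum_{t\in\cT}q_t-(2\delta+n\beta)T .
\end{equation}
Finally, $q_t\ge\max_{j\notin C_t}v_j^t-s_t\ge v_{(2)}^t-s_t$, and Lemma~\ref{lem:shortfall} gives the bound. Under \eqref{eq:tuning}, we have $2\delta T+D(\varepsilon)=3\Lambda$. \qed

\subsection{Proof of Theorem~\ref{thm:revenue}}

Payments cancel in $S+\sum_CP_C$, which therefore equals the expected applied gain minus all costs. Audit costs are nonnegative, so
\[
S+\sum_CP_C\le\E\sum_{t\in\cT}v_{(1)}^t .
\]
Subtract the bound of Theorem~\ref{thm:budget}, and use $\E\sum_{t\in\cT}(v_{(1)}^t-v_{(2)}^t)\le\sum_CM_C$. This proves the first claim.

In a round that $C$ wins, its conditional expected main profit is at most
\[
v_C^t-q_t\le\Big(v_C^t-\max_{j\notin C}v_j^t\Big)_++s_t .
\]
In each round of $\cT$, each member also receives $\beta$ and, by Lemma~\ref{lem:audit}, an expected audit profit of at most $\delta/2$. Summing over rounds and applying Lemma~\ref{lem:shortfall} proves the second claim. \qed

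\subsection{Proofs of Theorem~\ref{thm:truthful} and Corollary~\ref{cor:boycott}}

Suppose that all providers other than $i$ play truthfully. Then every round is in $\cT$, and $\ell_i^t$ depends only on the other providers' values. If $i$ wins, then $J_t$ has the highest value among the others. In that case $q_t=\max_{j\ne i}v_j^t$, and every $j\notin\{i,J_t\}$ has $r_j^t\le b_{J_t}^t=\ell_j^t$. Hence $p_t=\max_{j\ne i}v_j^t$.

By Lemma~\ref{lem:audit}, any strategy of $i$ earns at most
\begin{equation}
\label{eq:best}
\E\sum_{t\le\tau}\Big[\Big(v_i^t-\max_{j\ne i}v_j^t\Big)_++\frac\delta2(v_i^t-\ell_i^t)_+^2+\beta\Big],
\end{equation}
and $i$ receives no transfers. The environment is exogenous, so \eqref{eq:best} does not depend on the strategy of $i$. Truthful play attains it. This proves the equilibrium property and the bound $P_i\ge M_i+\beta\,\E\tau$.

Under truthful play, the winner has the highest value and $p_t=q_t=v_{(2)}^t$. Only $I_t$ and $J_t$ can have $r_j^t>\ell_j^t$, which bounds the number of audits. An audited provider has $\theta_j^t\le v_j^t$, so every access has nonnegative conditional expected profit. The bound on $S$ follows from \eqref{eq:surplus}. This proves the theorem.

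For the corollary, suppose that some provider $i$ earns at least its truthful profit. Theorems~\ref{thm:truthful} and~\ref{thm:revenue} give
\[
M_i+\beta\,\E\tau\le P_i\le M_i+\beta\,\E|\cT|+\Lambda/4+2\Lambda .
\]
Hence $\E(\tau-|\cT|)\le9\Lambda/(4\beta)=\frac32\sqrt{n\Lambda T}$. Each round outside $\cT$ contributes at most $1$ to $V$, and $n\beta T=\frac32\sqrt{n\Lambda T}$. Theorem~\ref{thm:budget} now gives the stated bound on $S$. \qed

\subsection{Proof of Proposition~\ref{prop:learn}}

We first define an estimation routine. Split the rounds into blocks of length $h=\lceil(T/m)^{3/4}\rceil$. In the first round of each block, try each action $k=\lceil\sqrt{T/m}\rceil$ times, and use the empirical means $\hat\mu$ throughout the block. Let $\hat v_i^t=\max_a\{\hat\mu(a)-c_i^t(a)\}\in[0,1]$, let $\hat a$ attain this maximum, and let $e_i^t=\max_a|\hat\mu(a)-\mu_i^t(a)|$.

The trials cost at most $Ak\lceil T/h\rceil\le\Gamma$. Each empirical mean has mean squared error at most $1/(4k)$ for the mean in the round of its trials. At most $m-1$ blocks contain a change. Therefore
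\[
\E\sum_te_i^t\le T\sqrt{A/(4k)}+(m-1)h\le\Gamma .
\]

We have $|\hat v_i^t-v_i^t|\le e_i^t$, and the true expected net gain of $\hat a$ is at least $\hat v_i^t-e_i^t$. The map $x\mapsto\frac12(x-\ell)_+^2$ is $1$-Lipschitz on $[0,1]$. So quoting $\hat v_i^t$ and taking $\hat a$ yields a conditional expected audit profit of at least
\begin{equation}
\label{eq:estimated}
\frac\delta2(\hat v_i^t-\ell_i^t)_+^2-\delta e_i^t\ge\frac\delta2(v_i^t-\ell_i^t)_+^2-2e_i^t .
\end{equation}

Now fix an $\varepsilon$-equilibrium. Let provider $i$ deviate by running the routine in addition to its original trials, and by using the estimates for its quotes and audit actions. Lemma~\ref{lem:invisible} applies. The upper bound in Lemma~\ref{lem:audit} does not require the provider to know its means. By \eqref{eq:estimated}, inequality \eqref{eq:firm} therefore holds with $\varepsilon+3\Gamma$ on the right. Trial costs only lower profits, so the rest of the proofs of Theorems~\ref{thm:budget} and~\ref{thm:revenue} is unchanged.

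For the second claim, let every provider run the routine, bid and quote $\hat v_i^t$, and always take $\hat a$. Write $y_i^t=\max_{j\ne i}\hat v_j^t$. As in the proof of Theorem~\ref{thm:truthful}, any strategy of $i$ earns at most
\[
B_i=\E\sum_t\Big[(v_i^t-y_i^t)_++\frac\delta2(v_i^t-\ell_i^t)_+^2\Big],
\]
which does not depend on that strategy. The prescribed strategy has conditional expected main profit at least $(\hat v_i^t-y_i^t)_+-e_i^t\ge(v_i^t-y_i^t)_+-2e_i^t$. Together with \eqref{eq:estimated} and the cost of the trials, this gives $P_i\ge B_i-5\Gamma$. Also $B_i\ge M_i-(n-1)\Gamma$. Finally, $q_t\ge v_{(2)}^t-\max_ie_i^t$, so \eqref{eq:surplus} gives the bound on $S$. \qed

\subsection{Proof of Proposition~\ref{prop:batch}}

Suppose that the other providers are truthful. The conditional expected main profit of $i$ is then at most $v^t(Q_t)-W_{-i}(v^t)\le W(v^t)-W_{-i}(v^t)$. Truthful play attains this bound, and it also maximizes the audit profit, which is then nonnegative. This proves the first claim.

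Now fix an $\varepsilon$-equilibrium. A provider's quote does not enter its own main account. Let it deviate to truthful quotes and best audit actions in all rounds. Lemma~\ref{lem:invisible} and the last statement of Lemma~\ref{lem:audit} give $\frac\delta2\E\sum_t(v_i^t-r_i^t)^2\le\varepsilon$. Let $d_t=\max_i|v_i^t-r_i^t|$. Summing over providers and applying Cauchy--Schwarz gives $\E\sum_td_t\le D(\varepsilon)$.

Replacing $r^t$ by $v^t$ changes the sum over any set of size at most $K$ by at most $Kd_t$, and the same holds for each $W_{-i}$. So the conditional expected main profit of $i$ is at most $v^t(Q_t)-W_{-i}(v^t)+2Kd_t$. Audits add at most $\delta/2$ per round, which proves the bound on $P_i$.

Before audit expenses, the consumer keeps
\[
\sum_iW_{-i}(r^t)-(n-1)\,r^t(Q_t)\ \ge\ \sum_iW_{-i}(v^t)-(n-1)W(v^t)-2nKd_t
\]
in round $t$. The first two terms on the right sum to $V$ in expectation. Audits cost at most $n\delta$ per round. \qed

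\subsection{Proof of Proposition~\ref{prop:floor}}

Consider one account of one provider. Let $g$, $c$, $v$ and $y$ denote the gain, cost, value and price of each access recorded in it. Let $N$ be the sum of the gains minus their conditional means. There is at most one entry per round, so $\E|N|\le\sqrt T/2$. Costs are nonnegative, so the profit from the account satisfies
\begin{equation}
\label{eq:floor}
\sum(g-c-y)\ \le\ \Big(\sum(g-y)\Big)_+-\sum c\ \le\ \sum(v-y)_++|N| .
\end{equation}

Against truthful rivals in an exogenous environment, \eqref{eq:floor} shows that any strategy earns at most \eqref{eq:best} plus $\sqrt T$, while truthful play earns at least \eqref{eq:best}. Under truthful play, each conditional mean gain is at least the price. The amount forgiven in an account is then at most $|N|$, so forgiveness costs the consumer at most $n\sqrt T$ in total. This proves the first claim.

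Now fix an $\varepsilon$-equilibrium. By \eqref{eq:floor} and \eqref{eq:integral} below, the audit profit of $i$ is at most
\[
\frac\delta2\,\E\sum_{t\in\cT}\Big[(v_i^t-\ell_i^t)_+^2-\big(v_i^t-(r_i^t\vee\ell_i^t)\big)_+^2\Big]+\frac{\sqrt T}2 .
\]
Deviating to truthful quotes and best audit actions, as in Lemma~\ref{lem:invisible}, leaves the main account unchanged. It yields an audit profit of at least $\frac\delta2\E\sum_{t\in\cT}(v_i^t-\ell_i^t)_+^2$. So \eqref{eq:firm} holds with $\varepsilon+\sqrt T$ on the right, and $\E\sum_{t\in\cT}s_t\le D(\varepsilon+\sqrt T)$.

By \eqref{eq:floor}, the main profit is at most $M_i+\E\sum_{t\in\cT}s_t+\sqrt T/2$. The audit profit is at most $\delta T/2+\sqrt T/2$. Adding the two completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}

On any table, the welfare $S+\sum_iP_i$ is at most $V+\sum_iM_i$. Definition~\ref{def:competitive} therefore implies that, under recommended play,
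\begin{equation}
\label{eq:competitive}
S\le V+R\qquad\text{and}\qquad S+\sum_iP_i\ge\sum_tv_{(1)}^t-2R .
\end{equation}

\emph{A family of tables.} Let $k=n-1$ and $L=\lfloor T/k\rfloor\ge T/(2k)$. Fix $k$ disjoint blocks of $L$ rounds. For $y\in[0,\frac12]^k$, define a table as follows. Provider $n$ has value $1$ in every round. Provider $j\le k$ has value $y_j$ in block $j$ and value $0$ elsewhere.

Let $x_j(y)$ be the expected number of times that $j$ works during block $j$ under recommended play. Each such action costs at least $\frac12$, and the total applied gain is at most $T$. So \eqref{eq:competitive} gives
\begin{equation}
\label{eq:work}
\sum_{j\le k}x_j(y)\le4R .
\end{equation}

Fix $j$ and $y_{-j}$. Let $u(a\mid b)$ be the profit of $j$ when its value in block $j$ is $b$ and it follows the recommendation for value $a$. Costs are private, so
\[
u(a\mid b)=u(a\mid a)+(b-a)\,x_j(a,y_{-j}).
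\]
The equilibrium conditions are $u(a\mid b)\le u(b\mid b)$ and $u(b\mid a)\le u(a\mid a)$. For $a\le b$, they give
\begin{equation}
\label{eq:ic}
0\le u(b\mid b)-u(a\mid b)\le(b-a)\big[x_j(b,y_{-j})-x_j(a,y_{-j})\big].
\end{equation}
In particular, $x_j$ is nondecreasing in $y_j$.

Let $\phi$ be uniform on $[0,\frac12]^k$, and let $X_j(a)=\E\,x_j(a,\phi_{-j})$. Monotonicity gives $\E\,x_j(\phi)\ge\frac12X_j(\frac14)$, so $\sum_jX_j(\frac14)\le8R$ by \eqref{eq:work}. Hence the set $G=\{j\le k:X_j(\frac14)\le16R/k\}$ has at least $k/2$ elements.

\emph{The equilibrium.} Let $\Delta=\min\{\frac18,\sqrt{k\varepsilon/(32R)}\}$. The environment draws $\phi$ and tells $\phi_j$ to provider $j$. The true table is given by
\[
y_j=\phi_j+\Delta\,\one\{j\in G,\ \phi_j\le\tfrac18\}.
\]
Every provider follows the recommendation for the table $\phi$.

A provider outside $G$ is then best responding, because its own values agree with $\phi$ and the others behave as on that table. For $j\in G$, the others behave as on the table $(y_j,\phi_{-j})$. So even if $j$ knew $\phi_{-j}$, it could do no better than to follow the recommendation for $y_j$. By \eqref{eq:ic}, its expected gain from any deviation is at most
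\[
2\Delta\int_0^{1/8}\big[X_j(a+\Delta)-X_j(a)\big]\,da
\le2\Delta^2X_j(\tfrac14)\le\frac{32\Delta^2R}{k}\le\varepsilon .
\]
The profile is therefore an $\varepsilon$-equilibrium.

\emph{The loss.} In expectation, the true competitive surplus exceeds that of the table $\phi$ by $L|G|\Delta/4\ge T\Delta/16$. The highest value is $1$ in every round of both tables, so the true $\sum_iM_i$ is smaller than that of $\phi$ by the same amount. Payments and gains are those of recommended play on $\phi$, and true costs are no higher than on $\phi$. By \eqref{eq:competitive} and Definition~\ref{def:competitive}, both $V-S$ and $\sum_i(P_i-M_i)$ are at least $T\Delta/16-R=Z$.

Finally, let $Y=\max\{R,Z\}$, so that $T\Delta\le32Y$. If $\Delta=\frac18$, then $Y\ge T/256$. Otherwise $\Delta^2\ge k\varepsilon/(32Y)$, which gives $Y^3\ge k\varepsilon T^2/32^3$. \qed

\subsection{Proof of Proposition~\ref{prop:open}}

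Let $L=\lfloor T/4\rfloor$, and call the first $L$ rounds \emph{early}. We use three tables, given here by the values of providers 1 and 2.
\begin{center}
\begin{tabular}{lcc}
 & early rounds & later rounds\\ \hline
$z$ & $(1,0)$ & $(0,1)$\\
$z'$ & $(1,0)$ & $(1,1)$\\
true table & $(1,1)$ & $(0,1)$
\end{tabular}
\end{center}
Provider~2 follows the recommendation for $z$, which is also its recommendation for $z'$. Provider~1 follows the recommendation for $z$, unless provider~2 departs from its strategy in an early round. In that case provider~1 follows the recommendation for $z'$. It can do so because it sees any departure by the end of that round, and the two recommendations agree in the early rounds.

The true table has $V=L$. On the path, play is as on $z$, whose competitive surplus is $0$. So $S\le R$ by \eqref{eq:competitive}. Provider~1 is best responding, because its values agree with $z$.

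It remains to bound the gain of provider~2. Couple the recommended runs on $z$ and $z'$ so that they agree in the early rounds. Let $\pi$ and $\pi'$ be the realized profits of provider~2 in these runs. Call a profit \emph{nominal} if it is computed with the costs of $z$. True profit exceeds nominal profit by the number of times that provider~2 works early, which is between $0$ and $2L$.

It suffices to consider a deterministic deviation. Let $E$ be the event that it departs from the recommendation in an early round. This event is determined by provider~2's view of the recommended run.

On the complement of $E$, provider~1 plays as on $z$, and early work is unchanged. The deviation has no expected gain on this event. Otherwise, deviating only on this event would be profitable on the table $z$.

On $E$, provider~1 plays as on $z'$. By the same argument for the table $z'$, the deviation's expected nominal profit on $E$ is at most $\E[\pi'\one_E]$. Its total expected gain is therefore at most
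\[
\E\big[(\pi'+2L-\pi)\one_E\big].
\]
With probability at least $1-2/T$, we have $\pi\ge T-L-T/8\ge5T/8$ and $\pi'+2L\le5T/8$. In all cases $\pi'+2L-\pi\le(2H+\frac12)T$. So the gain is at most $4H+1$. \qed

\section{Useful lemmas}
\label{sec:lemmas}

\begin{lemma}[Random-price audits, after \citealp{becker1964}]
\label{lem:audit}
Condition on everything before the audit draws of a round. A provider with value $v$, threshold $\ell$ and quote $r$ has expected audit profit at most
\[
\frac\delta2\Big[(v-\ell)_+^2-\big(v-(r\vee\ell)\big)_+^2\Big].
\]
Quoting $r=v$ and taking a best action gives exactly $\frac\delta2(v-\ell)_+^2$. If $\ell=0$, the expected audit profit is also at most $\frac\delta2[v^2-(v-r)^2]$.
\end{lemma}

\begin{proof}
An audit at price $\theta$ has conditional expected profit at most $v-\theta$, with equality for a best action. So the expected audit profit is at most $\delta\int_\ell^{r\vee\ell}(v-\theta)\,d\theta$, again with equality for a best action. The first two claims follow from
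\begin{equation}
\label{eq:integral}
\int_\ell^{r\vee\ell}(v-\theta)_+\,d\theta=\frac12\Big[(v-\ell)_+^2-\big(v-(r\vee\ell)\big)_+^2\Big].
\end{equation}
The last claim follows from $\int_0^r(v-\theta)\,d\theta=\frac12[v^2-(v-r)^2]$.
\end{proof}

\begin{lemma}[Invisible deviations]
\label{lem:invisible}
Suppose Assumption~\ref{ass:sealed} holds, and fix a strategy profile and a firm $C$. Let $C$ replace some of its quotes and audit actions by any rule that uses its own information. If trials are available, it may also run additional ones. Then $C$ can make its remaining decisions so that the new play and the original play can be coupled to agree in everything except the sealed events of $C$ and the account balances.
\end{lemma}

\begin{proof}
The firm keeps a simulated transcript of its original play. The transcript records the quotes and audit actions that the original strategy prescribes, and it omits any additional trials. Every decision that the deviation does not replace, including every bid, message and transfer, is made by applying the original strategy to this transcript.

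Use the same randomness in both plays for the environment, the mediator, the strategies and the audit draws. We show by induction over events that the simulated transcript equals the original view of $C$, and that all other firms have their original views.

During an audit, a member learns whether it was selected and, if so, the price $\theta$. Neither depends on its quote. Whether the original quote would have led to an access is a function of that quote, $\theta$, and the published bids. The gain of an audited update is never disclosed. So the firm can fill in the original audit record exactly.

By Assumption~\ref{ass:sealed}, the actual sealed events of $C$ affect no one else's view, and no menu, signal, applied update or stopping decision. The arbiter uses them only for audits of $C$ and for balances. Every other event is thus generated from the same inputs in both plays, which completes the induction.
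\end{proof}

\end{document}
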